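\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\DeclareMathOperator{\relu}{ReLU}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\Large\bf A Direct Proof of the Optimal Partitioning Rule\\ for Neural Network Robustness Certification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the question of where to split the input uncertainty set when a ReLU network is certified by linear programming. For one-layer networks, Anderson, Ma, Li, and Sojoudi bounded the relaxation error that remains after a split along a row of the weight matrix, and identified the row that minimizes this bound. Their proof, like the one in their later journal paper, compares optimal solutions of the relaxed and unrelaxed problems through an auxiliary optimization at every neuron. We obtain the same bound and the same rule from one vector inequality that holds at every feasible point of the relaxation. The argument uses no optimal solutions and no auxiliary problems, and it removes the assumption that the two problems share an optimal input. We also construct networks on which the bound is attained for all rows at once.
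\end{abstract}

\section{Introduction}
\label{sec: introduction}
A neural network that takes part in a safety-critical decision must produce an acceptable output for every input that noise or an adversary might cause. For ReLU networks, deciding whether an unsafe input exists is NP-complete \cite{katz}. It is therefore common to replace the graph of each ReLU by its convex hull, a triangle, and to solve the resulting linear program (LP) \cite{ehlers,wong}. The LP may overestimate the worst output so much that a robust network goes uncertified. Splitting the input set and solving one LP per part reduces this error, and one would like to know which split to make.

\subsection{Guarantees for Partition-Based Certification}
Branch-and-bound verifiers choose splits by heuristic scores, some of which involve the intercept of the upper side of the triangle \cite{bunel,depalma}. Anderson, Ma, Li, and Sojoudi \cite{anderson20} gave a guarantee for a score of this kind. Their main result, \cite[Theorem~2]{anderson20}, states that for a one-layer network, the worst-case bound on the relaxation error is minimized by splitting the neuron with the largest weighted intercept.

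Their proof first bounds the unpartitioned error, assuming that one input is optimal for both the LP and the true problem \cite[Theorem~1]{anderson20}. It does so by setting up an optimization problem at each neuron and solving it in two cases, according to the sign of the neuron's cost. The bound is then applied to each input part \cite[Lemma~2]{anderson20}, which requires the assumption to hold on the parts as well. The journal version \cite[Theorem~6]{anderson25} allows the two optimal inputs to differ. It keeps the auxiliary problems, now with two preactivation variables each, and introduces the distance between the optimal inputs as a further parameter.

The ingredients of our proof are known. Bounding a ReLU from below by the line through the origin parallel to the upper side of the triangle is the basis of Fast-Lin \cite{weng}; see also \cite{wong,singh}. Evaluating the true objective at a point of the convexified problem is a standard way to estimate a relaxation gap \cite{udell}. The closest argument we know of is that of Tang \cite[Proposition~3.1]{tang}, who bounds the error of the parallel-line relaxation. For one layer, that bound weights the intercepts by the absolute values of the costs, rather than by their positive parts, and so it does not give the rule of \cite{anderson20}. The one-sided gap between relaxed and true activations at a common input also appears as a branching heuristic in \cite{li}. Our contribution is to show that these ideas prove the theorem of \cite{anderson20} directly.

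\subsection{Contributions}
The paper has three aims:
\begin{enumerate}
\item Prove the optimal partitioning theorem of \cite{anderson20}, including the error bound that it minimizes, without optimal solutions, auxiliary problems, or cases on the signs of the costs;
\item Remove the assumption of a common optimal input, and show that input parts need not inherit it;
\item Construct networks on which the true error of every row partition equals its bound.
\end{enumerate}
The complete proof of the main result consists of the short proofs of Theorems~\ref{thm: bound} and~\ref{thm: optimal}. It relies on no cited result.

\subsection{Organization}
Sections~\ref{sec: notations} and~\ref{sec: problem} fix the notation and the problem. The error bound is proved in Section~\ref{sec: properties}. Section~\ref{sec: optimal} derives the partitioning rule and shows that the bound is sharp. Two examples follow in Section~\ref{sec: examples}, and Section~\ref{sec: conclusions} closes the paper.

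\section{Notations}
\label{sec: notations}
Inequalities between vectors hold element-wise, and $\odot$ is the element-wise product. The function $\relu(t)=\max\{0,t\}$ acts on each element of a vector. The $k^{\text{th}}$ standard basis vector is $e_k$, and $\sup\emptyset=-\infty$.

\section{Problem Statement}
\label{sec: problem}
\subsection{Network Description}
As in the theorem of \cite{anderson20}, the network has one layer:
\begin{equation*}
f(x)=\relu(Wx),\qquad W\in\R^{n_z\times n_x}.
\end{equation*}
The rows of $W$ are $w_k^\top$, indexed by $\mathcal{I}=\{1,2,\dots,n_z\}$. A bias can be included through an input coordinate fixed at $1$.

\subsection{Input Uncertainty and Relaxed Network Constraint Sets}
The input ranges over a nonempty bounded set $\X\subseteq\R^{n_x}$. In \cite{anderson20} this set is a polytope, which makes the relaxation an LP but plays no role in our bounds. We call $l,u\in\R^{n_z}$ \emph{preactivation bounds} for $\X$ if
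\begin{equation*}
l\le 0\le u \quad\text{and}\quad l\le Wx\le u ~\text{for all $x\in\X$}.
\end{equation*}
They are \emph{tight} if each interval $[l_k,u_k]$ is as small as these conditions allow. The chord of the ReLU over $[l_k,u_k]$ has slope and intercept
\begin{equation}
a_k=\frac{u_k}{u_k-l_k}\in[0,1],\qquad h_k=-\frac{u_kl_k}{u_k-l_k}\ge 0. \label{eq: chord}
\end{equation}
Both fractions are read as $0$ when $l_k=u_k=0$. The \emph{relaxed network constraint set} is
\begin{equation}
\N=\{(x,z): f(x)\le z\le a\odot(Wx)+h\}. \label{eq: relaxed_set}
\end{equation}
This is the set used in \cite{anderson20}, with the two constraints $z\ge0$ and $z\ge Wx$ written together as $z\ge f(x)$.

\subsection{Robustness Certification}
Given a cost $c\in\R^{n_z}$, we wish to certify that $c^\top f(x)\le0$ on $\X$. The true and relaxed values are
\begin{align*}
f^*(\X)&=\sup\{c^\top f(x): x\in\X\},\\
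\hat f^*(\X)&=\sup\{c^\top z: (x,z)\in\N,~x\in\X\}.
\end{align*}
A convex function lies below its chords, so $(x,f(x))\in\N$ for all $x\in\X$. Hence
\begin{equation}
f^*(\X)\le\hat f^*(\X), \label{eq: valid}
\end{equation}
and $\hat f^*(\X)\le0$ is a certificate of robustness.

When $\X$ is partitioned into finitely many parts $\X^{(j)}$, each part is relaxed using preactivation bounds $l^{(j)},u^{(j)}$ of its own, with intercepts $h^{(j)}$. The \emph{relaxation error} of the partition is
\begin{equation}
\max_j\hat f^*(\X^{(j)})-f^*(\X). \label{eq: error}
\end{equation}
Applying \eqref{eq: valid} to each part shows that it is nonnegative.

\section{Properties of Partitioned Relaxations}
\label{sec: properties}
In this section, we bound the error of a single relaxation. The bound holds on any input set, and therefore on every part of any partition.

\subsection{Bounding the Relaxation Error}

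\begin{theorem}[Worst-case relaxation bound]
\label{thm: bound}
For any input set $\X$ with preactivation bounds $l,u$, it holds that
\begin{equation}
\hat f^*(\X)\le f^*(\X)+\relu(c)^\top h. \label{eq: bound}
\end{equation}
\end{theorem}

\begin{proof}
Let $x\in\X$ and $(x,z)\in\N$. Each $a_kw_k^\top x$ lies between $0$ and $w_k^\top x$, so $a\odot(Wx)\le f(x)$. Thus \eqref{eq: relaxed_set} gives
\begin{equation}
0\le z-f(x)\le h. \label{eq: key}
\end{equation}
Since $\relu(c)\ge c$ and $\relu(c)\ge0$, it follows that
\begin{equation*}
c^\top(z-f(x))\le\relu(c)^\top(z-f(x))\le\relu(c)^\top h.
\end{equation*}
Add $c^\top f(x)\le f^*(\X)$ and take the supremum over $(x,z)$.
\end{proof}

By \eqref{eq: chord}, the inequality \eqref{eq: bound} is exactly that of \cite[Theorem~1]{anderson20}, here obtained without a common optimal input. The suprema need not even be attained, which is convenient because input parts need not be closed. On an empty part, both sides equal $-\infty$.

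\subsection{Asymptotic Exactness}
Although it is not needed for the main result, the diameter bound of \cite[Proposition~3]{anderson20} follows as well, with an explicit constant.

\begin{corollary}[Uniform diameter bound]
\label{cor: diameter}
Partition $\X$ into nonempty parts of Euclidean diameter at most $d^*$, each relaxed with tight bounds. Then the relaxation error is at most
\begin{equation*}
\frac{d^*}{4}\sum_{k\in\mathcal{I}}\relu(c_k)\|w_k\|_2.
\end{equation*}
\end{corollary}

\begin{proof}
Fix a part and omit its superscript. If $h_k>0$, then $l_k<0<u_k$, so by tightness $l_k$ and $u_k$ are the infimum and supremum of $w_k^\top x$ over the part. Since $-4u_kl_k\le(u_k-l_k)^2$, we get $h_k\le(u_k-l_k)/4\le\|w_k\|_2\,d^*/4$. Now apply Theorem~\ref{thm: bound} to the part, whose true value is at most $f^*(\X)$.
\end{proof}

The constant does not depend on the partition. The error therefore vanishes as $d^*\to0$, without the uniform Lipschitz assumption made for this purpose in \cite{anderson20}. For interval arithmetic, a linear rate of this type appears in \cite{wang}.

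\section{Optimal Partitioning}
\label{sec: optimal}
In this section, we prove the main result and then show that its error bound can hold with equality.

\subsection{Optimal Partitioning Scheme}

\begin{definition}[Row partition]
\label{def: row}
The \emph{partition along row} $i\in\mathcal{I}$ has the parts
\begin{equation*}
\X_i^{(1)}=\{x\in\X: w_i^\top x\ge0\},\qquad \X_i^{(2)}=\X\setminus\X_i^{(1)}.
\end{equation*}
They may be relaxed with any preactivation bounds satisfying $l^{(j)}\ge l$ and $u^{(j)}\le u$ for $j\in\{1,2\}$, and $l_i^{(1)}=u_i^{(2)}=0$. The resulting relaxation error \eqref{eq: error} is denoted by $\Delta_i$.
\end{definition}

One may keep all other entries of $l$ and $u$ unchanged, as in \cite[Lemma~2]{anderson20}, or recompute tight bounds on each part. The definition covers both choices.

\begin{theorem}[Optimal partition]
\label{thm: optimal}
For every $i\in\mathcal{I}$, it holds that
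\begin{equation}
\Delta_i\le B_i:=-\sum_{k\ne i}\relu(c_k)\frac{u_kl_k}{u_k-l_k}. \label{eq: two_part}
\end{equation}
The worst-case bound $B_i$ is minimized at $i^*$ if and only if
\begin{equation}
i^*\in\arg\min_{i\in\mathcal{I}}\relu(c_i)\frac{u_il_i}{u_i-l_i}. \label{eq: rule}
\end{equation}
\end{theorem}

\begin{proof}
The intercept $h_k$ is zero if $u_kl_k=0$ and equals $(1/u_k+1/|l_k|)^{-1}$ otherwise. Hence, on either part, $h^{(j)}\le h$ and $h_i^{(j)}=0$. Theorem~\ref{thm: bound} then gives
\begin{equation*}
\hat f^*(\X_i^{(j)})\le f^*(\X_i^{(j)})+B_i\le f^*(\X)+B_i,
\end{equation*}
which is \eqref{eq: two_part}. Finally, $B_i$ equals the objective in \eqref{eq: rule} plus the constant $\relu(c)^\top h$.
\end{proof}

The two assertions are Lemma~2 and Theorem~2 of \cite{anderson20}, respectively. The passage from the unpartitioned bound to the rule follows \cite{anderson20}. The simplification lies in \eqref{eq: key}, which supplies that bound and leaves no hypothesis to check on the parts.

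\begin{remark}
The same proof applies when $\X$ is partitioned by the signs of $w_i^\top x$ for all $i$ in a set $\mathcal{J}\subseteq\mathcal{I}$, with the corresponding bounds set to zero. On each part the intercepts indexed by $\mathcal{J}$ vanish, so the error is at most $\sum_{k\notin\mathcal{J}}\relu(c_k)h_k$. Among sets of a given size, this bound is minimized by the rows with the largest values of $\relu(c_k)h_k$. Taking $\mathcal{J}=\mathcal{I}$ gives zero error, which is \cite[Proposition~4]{anderson20}.
\end{remark}

\subsection{Sharpness of the Bound}
Theorem~\ref{thm: optimal}, like the original, minimizes an upper bound on the error. We now show that, for arbitrary costs and preactivation bounds, this bound can equal the error once one neuron is added. The added neuron contributes nothing to the sum in \eqref{eq: two_part}.

\begin{proposition}[Simultaneous equality]
\label{prop: sharp}
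Let $c,l,u\in\R^n$ with $l\le0\le u$ and $l<u$. There exist a one-layer network with $n+1$ neurons and a polytope $\X$ such that the first $n$ neurons have the tight bounds $l,u$ and, for the cost $(c,-1)$,
\begin{equation*}
\Delta_i=B_i\quad\text{for all $i\in\{1,2,\dots,n+1\}$}.
\end{equation*}
This holds for every choice of bounds in Definition~\ref{def: row}.
\end{proposition}

\begin{proof}
Let $g(v)=\relu(c)^\top\relu(v)$ and $M=g(u)+1$. Take $W$ to be the identity matrix and
\begin{equation*}
\X=\{(v,y)\in\R^n\times\R: l\le v\le u,~g(v)\le y\le M\}.
\end{equation*}
This is a polytope because $g$ is convex and piecewise linear. It contains the origin and, for each $k\le n$, the points
\begin{equation}
(l_ke_k,M)\quad\text{and}\quad(u_ke_k,M). \label{eq: points}
\end{equation}
The tight bounds are therefore $l,u$ for the first $n$ neurons and $0,M$ for the last. On $\X$, the true objective is $c^\top\relu(v)-y\le g(v)-y\le0$, with equality at the origin. Thus $f^*(\X)=0$.

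Fix $i$. The part $\X_i^{(1)}$ contains the points \eqref{eq: points} for all $k\le n$ with $k\ne i$, which forces $h_k^{(1)}=h_k$ for these $k$. It also contains the origin, where the relaxed constraints read $0\le z\le h^{(1)}$. Choose $z_k=h_k$ for those $k\le n$ with $k\ne i$ and $c_k>0$, and set the other coordinates to zero. This feasible point has objective value $B_i$. Hence $\Delta_i\ge B_i$, and \eqref{eq: two_part} gives equality.
\end{proof}

On these networks, every row that fails \eqref{eq: rule} has a strictly larger true error than $i^*$. The networks also satisfy the assumptions of \cite{anderson20}: at the origin, the unpartitioned LP reaches the upper bound \eqref{eq: bound}, so the origin is a common optimal input.

\section{Illustrative Examples}
\label{sec: examples}
We first show that a common optimal input can exist on $\X$ and fail to exist on a part. Let
\begin{gather*}
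f(x)=\relu\big((x_1,x_1,x_2)\big),\qquad c=(4,-3,4),\\
\X=\{x\in\R^2: |x_1|\le1,~-1\le x_2\le(1+x_1)/2\}.
\end{gather*}
Every neuron has the tight bounds $-1$ and $1$, so $a_k=h_k=1/2$. The true objective $\relu(x_1)+4\relu(x_2)$ equals $5$ at $(1,1)$. At any $x\in\X$, the largest relaxed objective is
\begin{equation*}
4+2x_1-3\relu(x_1)+2x_2\le5+3(x_1-\relu(x_1))\le5.
\end{equation*}
Hence $(1,1)$ is optimal for both problems.

Now partition along row $3$, which satisfies \eqref{eq: rule}. On $\X_3^{(2)}=[-1,1]\times[-1,0)$, the relaxation forces $z_3=0$, and the bounds of the other neurons are unchanged. The true objective becomes $\relu(x_1)$, which is maximal only at $x_1=1$. The largest relaxed objective becomes $2+2x_1-3\relu(x_1)$, which is maximal only at $x_1=0$. Thus \cite[Theorem~1]{anderson20} does not apply to this part as stated, whereas Theorem~\ref{thm: bound} does.

The second example shows that the weights $\relu(c_k)$ cannot be replaced by the weights $|c_k|$ that parallel lines alone provide. Apply Proposition~\ref{prop: sharp} with $c=(1,-2)$ and $u=-l=(1,1)$. The rule \eqref{eq: rule} selects row $1$, for which $\Delta_1=0$. Maximizing $|c_k|h_k$ selects row $2$, for which $\Delta_2=1/2$.

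\section{Conclusions}
\label{sec: conclusions}
We have given a direct proof of the optimal partitioning theorem of Anderson, Ma, Li, and Sojoudi. At every feasible point of the LP, a relaxed activation exceeds the true one by an amount between zero and the intercept of its chord. Splitting along a row sets that row's intercept to zero, so the best bound comes from the row with the largest weighted intercept. The argument requires no common optimal input, applies to any bounded input set, and yields a bound that is attained.

\end{document}
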